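# A Short Proof of Constructive Deep ReLU Approximation of Holomorphic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract** Herrmann, Opschoor and Schwab showed how to turn noisy samples of a holomorphic map $f:[-1,1]^K\to\mathbb R$ on a Clenshaw–Curtis grid into a deep ReLU neural network (DNN) whose $L^\infty$- and $W^{1,\infty}$-errors decay exponentially, up to an explicit noise term. We give a short proof of their theorem at full strength. One recursion generates all tensor product Chebyšev polynomials directly, and one norm controls values and derivatives together. The error analysis of the network then reduces to a single scalar induction. Apart from Laurent expansions, the only results quoted are Markov's inequality and the classical Lebesgue constant bound. The dependence of depth and size on $K$ improves as a by-product.

**Keywords** Deep ReLU neural networks, Chebyšev polynomials, exponential convergence, noisy samples.

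**Mathematics Subject Classification (2010)** 41A10 · 41A25 · 65D05 · 65D15

## 1 Introduction

A DNN surrogate of a smooth function can be obtained without training, by interpolating the function with a polynomial and replacing each basis polynomial with a precomputed network. For holomorphic maps on $[-1,1]^K$, this procedure is the subject of the main theorem of Herrmann, Opschoor and Schwab [6, Proposition 3.5].

From $(n+1)^K$ noisy samples, they construct a ReLU DNN of depth $O(Kn(1+\log(Kn)))$ and size $O(K^2(n+1)^{K+1})$. Its error, also in the first derivatives, is exponentially small in $n$, apart from the noise amplified by interpolation. We reprove this theorem as Proposition 3.4 below.

### 1.1 Previous Work

DNN constructions from Chebyšev expansions and point values go back to Mhaskar [10]. Yarotsky [18] found the ReLU approximation of products on which most later work rests. Its derivatives were estimated in [15, 5]. Exponential ReLU rates for analytic functions were proved in [4, 12, 14].

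The proof in [6] is the only one known to us that gives the whole statement considered here. It has two stages:

1. A binary tree emulates the univariate Chebyšev polynomials, using a product formula that Tang, Li and Yu [16] had applied to rectified power units. The bounds for this tree are quoted in [6] without proof; see [13] for their analysis.
2. A second construction, imported from [14], multiplies $K$ univariate factors.

Each stage needs its own tolerances and its own estimates for values, derivatives, depth and size. The Legendre-based arguments of [14] and, recently, of Lai, Sun and Wang [9] also have two stages, and in addition they bound monomial coefficients.

Two more direct emulations are known, but they miss the complexity bounds of [6]. At accuracy $\rho^{-n}$, one product network has depth and size of order $n$. The three-term recurrence [11] puts about $n$ products in sequence, which gives depth of order $n^2$. Multiplying out the linear factors of each basis polynomial [2, 1] takes on the order of $n^{K+1}$ products for fixed $K$, which gives size of order $n^{K+2}$.

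### 1.2 Contributions

We keep the interpolant of [6] and its splitting of the error into interpolation, noise and emulation terms. The emulation is where most of the work lies, and two observations shorten it.

*One recursion.* If the multiindices $\boldsymbol a$ and $\boldsymbol b$ are both nonzero in at most one coordinate, then
$$
T_{\boldsymbol a+\boldsymbol b}=2\,T_{\boldsymbol a}T_{\boldsymbol b}-T_{(\boldsymbol a-\boldsymbol b)_+}T_{(\boldsymbol b-\boldsymbol a)_+}. \tag{1.1}
$$
Every multiindex can be cut into two such halves. Thus (1.1) raises degrees, forms tensor products and passes earlier results forward, all by the same operation. No univariate subnetwork, $K$-fold product network or padding by identity networks is needed.

*One norm.* If derivatives are weighted by $n^{-2}$, every basis polynomial has norm one, and multiplication has norm at most two. Each round of (1.1) therefore amplifies errors by an absolute constant. All products can use the same accuracy, and derivatives need no separate analysis.

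The product network is Yarotsky's, up to scaling, and we prove the bound we need for it. The telescoping identity in that proof is a form of a known exact remainder formula, see [7]; for the description by folding, see also [8]. Balanced splitting of monomials and degree-weighted norms are familiar devices. What we have not seen elsewhere is the use of (1.1) to generate the whole tensor basis, and the resulting one-step error analysis.

### 1.3 Notation

Let $K,n\in\mathbb N$, $Q:=[-1,1]^K$ and $\Lambda:=\{0,\dots,n\}^K$. For $\boldsymbol k\in\mathbb Z^K$, put $|\boldsymbol k|:=\sum_i|k_i|$, and let $\boldsymbol k_+$ be the componentwise positive part.

The Chebyšev polynomials are given by $T_k(\cos\theta)=\cos(k\theta)$ and $T_{\boldsymbol k}(\boldsymbol x):=\prod_iT_{k_i}(x_i)$. Those with $\boldsymbol k\in\Lambda$ form a basis of the space $\mathbb Q_n$ of polynomials of degree at most $n$ in each variable. For $\rho>1$, the closed Bernstein ellipse is $\mathcal E_\rho:=\{(z+z^{-1})/2:1\le|z|\le\rho\}$.

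We write $\|u\|_\infty$ for the supremum of $|u|$ on $Q$. The Lipschitz constant of $u$ for the $\ell^1$-distance is $\operatorname{Lip}(u)=\max_i\|\partial_iu\|_{L^\infty(Q)}$. As in [6], $\|u\|_{W^{1,\infty}}=\max\{\|u\|_\infty,\operatorname{Lip}(u)\}$. We work throughout with
$$
\|u\|_*:=\max\{\|u\|_\infty,\ n^{-2}\operatorname{Lip}(u)\}.
$$
The definition and the product rule give, for Lipschitz functions $u,v$,
$$
\|u\|_\infty\le\|u\|_*,\qquad \|u\|_{W^{1,\infty}}\le n^2\|u\|_*, \tag{1.2}
$$
$$
\|uv\|_*\le\|u\|_\infty\|v\|_*+\|u\|_*\|v\|_\infty\le2\|u\|_*\|v\|_*. \tag{1.3}
$$

### 1.4 Outline

Section 2 derives the standard polynomial estimates in the norm $\|\cdot\|_*$. Section 3 constructs the network and proves the theorem. Section 4 concludes.

## 2 Polynomial Approximation of Holomorphic Maps

In this section, $f:Q\to\mathbb R$ extends holomorphically to $\mathcal E_\rho^K$, and $M:=\max_{\mathcal E_\rho^K}|f|$.

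### 2.1 Chebyšev Expansion

**Lemma 2.1** *There is a uniformly convergent expansion $f=\sum_{\boldsymbol k\in\mathbb N_0^K}f_{\boldsymbol k}T_{\boldsymbol k}$ on $Q$ with $|f_{\boldsymbol k}|\le2^KM\rho^{-|\boldsymbol k|}$.*

*Proof* The function $F(\boldsymbol z):=f\big(\tfrac{z_1+z_1^{-1}}2,\dots,\tfrac{z_K+z_K^{-1}}2\big)$ is holomorphic and bounded by $M$ on the polyannulus $\rho^{-1}<|z_i|<\rho$. By Cauchy's estimates, its Laurent coefficients satisfy $|F_{\boldsymbol k}|\le M\rho^{-|\boldsymbol k|}$ for $\boldsymbol k\in\mathbb Z^K$.

Since $F$ is invariant under each substitution $z_i\mapsto z_i^{-1}$, the coefficient $F_{\boldsymbol k}$ does not depend on the signs of the $k_i$. Put $z_i=e^{\mathrm i\theta_i}$ and collect the at most $2^K$ terms that differ only in these signs. This gives the expansion at $\boldsymbol x=(\cos\theta_i)_{i=1}^K$. □

### 2.2 Chebyšev Interpolation

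We use two classical univariate facts, both of which are also used in [6].

- *Markov's inequality* [3, Chapter 4, Theorem 1.4]. A polynomial $p$ of degree at most $d$ satisfies $\max_{[-1,1]}|p'|\le d^2\max_{[-1,1]}|p|$.
- *The Lebesgue constant bound* [17, Theorem 15.2]. The Lagrange basis polynomials $l_0,\dots,l_n$ for the nodes $\cos(j\pi/n)$, $0\le j\le n$, satisfy $\sum_j|l_j|\le\frac2\pi\log(n+1)+1$ on $[-1,1]$.

Let $\Gamma_n:=\{\cos(j\pi/n):0\le j\le n\}^K$ be the Clenshaw–Curtis grid, and let $I_ng\in\mathbb Q_n$ interpolate $g$ on $\Gamma_n$. Applying the two facts in each variable yields
$$
\|p\|_*=\|p\|_\infty\quad\text{for all }p\in\mathbb Q_n, \tag{2.1}
$$
$$
\|I_ng\|_*\le\lambda_n\max_{\Gamma_n}|g|,\qquad \lambda_n:=\big(\tfrac2\pi\log(n+1)+1\big)^K\le(n+1)^K. \tag{2.2}
$$

**Lemma 2.2** *For every $\rho'\in(1,\rho)$ there is $C=C(K,\rho,\rho')$ such that $\|f-I_nf\|_*\le CMn^{-2}\rho'^{-n}$ for all $n\in\mathbb N$.*

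*Proof* As $I_n$ fixes $\mathbb Q_n$, Lemma 2.1 gives $f-I_nf=\sum_{\boldsymbol k\notin\Lambda}f_{\boldsymbol k}(T_{\boldsymbol k}-I_nT_{\boldsymbol k})$. Each index in this sum has $s:=|\boldsymbol k|\ge n+1$. By Markov's inequality and (2.2),
$$
\|T_{\boldsymbol k}-I_nT_{\boldsymbol k}\|_*\le s^2+s^K\le2s^{K+1}.
$$
At most $(2s)^{K-1}$ indices in $\mathbb N_0^K$ have $|\boldsymbol k|=s$. Therefore
$$
n^2\|f-I_nf\|_*\le4^KM\sum_{s>n}s^{2K+2}\rho^{-s}\le4^KM\rho'^{-n}\sum_{s\ge1}s^{2K+2}(\rho'/\rho)^s,
$$
and the last series converges. □

## 3 Constructive ReLU DNN Approximation of Holomorphic Maps

### 3.1 Definitions and the Product Network

Let $\sigma(t):=\max\{t,0\}$, applied componentwise. A *ReLU DNN of depth $D$* is a composition $A_{D+1}\circ\sigma\circ A_D\circ\dots\circ\sigma\circ A_1$ with affine maps $A_j$. Its *size* is the number of nonzero weights and biases of these maps. These are the conventions of [6]. In particular, no connection skips a layer.

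For $t\in\mathbb R$, define
$$
r_0(t):=t,\quad q_0(t):=0,\qquad r_{j+1}:=|r_j|-2^{-j},\quad q_{j+1}:=q_j+2^{1-j}|r_j|.
$$
We have $|r_j|=\sigma(r_j)+\sigma(-r_j)$ and $q_j=\sigma(q_j)$. Hence $r_{j+1}$ and $q_{j+1}$ are affine functions of the three neurons $\sigma(r_j),\sigma(-r_j),\sigma(q_j)$. For $m\in\mathbb N$, it follows that
$$
u\times_mv:=q_m\Big(\frac{u+v}2\Big)-q_m\Big(\frac{u-v}2\Big)
$$
is computed from $(u,v)$ by $m$ hidden layers of six neurons each. The output is a linear combination of the last six.

**Lemma 3.1** *If $u,v:Q\to\mathbb R$ satisfy $\|u\|_*,\|v\|_*\le2$, then $\|uv-u\times_mv\|_*\le16\cdot2^{-m}$.*

*Proof* Squaring the recursion for $r_j$ gives $q_{j+1}+r_{j+1}^2=q_j+r_j^2+4^{-j}$. Thus $q_m(t)+r_m(t)^2$ equals $t^2$ plus a constant. With $w_\pm:=(u\pm v)/2$ we have $uv=w_+^2-w_-^2$, so
$$
uv-u\times_mv=r_m(w_+)^2-r_m(w_-)^2 .
$$
By induction, $r_j$ is $1$-Lipschitz and $|r_j|\le2^{1-j}$ on $[-2,2]$. Since $\|w_\pm\|_*\le2$, we obtain $\|r_m(w_\pm)\|_\infty\le2^{1-m}$ and $\|r_m(w_\pm)\|_*\le2$. By the first inequality in (1.3), each of the two squares has norm at most $8\cdot2^{-m}$. □

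### 3.2 ReLU DNN Emulation of the Chebyšev Basis

For $\ell\in\mathbb N_0$, let $\Lambda_\ell:=\{\boldsymbol k\in\Lambda:|\boldsymbol k|\le2^\ell\}$.

**Lemma 3.2** *For every $\boldsymbol k\in\Lambda_{\ell+1}$ there are explicit $\boldsymbol a,\boldsymbol b,\boldsymbol a',\boldsymbol b'\in\Lambda_\ell$ with*
$$
T_{\boldsymbol k}=2\,T_{\boldsymbol a}T_{\boldsymbol b}-T_{\boldsymbol a'}T_{\boldsymbol b'}. \tag{3.1}
$$

*Proof* Write down the nondecreasing list in which each $i\in\{1,\dots,K\}$ occurs $k_i$ times, and cut it after $\lceil|\boldsymbol k|/2\rceil$ entries. Let $a_i$ and $b_i$ count the occurrences of $i$ before and after the cut. Then $\boldsymbol a+\boldsymbol b=\boldsymbol k$, and $a_ib_i\ne0$ for at most one $i$.

Put $\boldsymbol a':=(\boldsymbol a-\boldsymbol b)_+$ and $\boldsymbol b':=(\boldsymbol b-\boldsymbol a)_+$. Since $|\boldsymbol a|,|\boldsymbol b|\le2^\ell$, and since $\boldsymbol a'\le\boldsymbol a\le\boldsymbol k$ and $\boldsymbol b'\le\boldsymbol b\le\boldsymbol k$ componentwise, all four indices lie in $\Lambda_\ell$.

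In every coordinate, $T_{a_i'}T_{b_i'}=T_{|a_i-b_i|}$. A coordinate with $a_ib_i=0$ therefore contributes the same factor $T_{k_i}(x_i)$ to all three terms of (3.1). Once these common factors are removed, what remains is either $1=2-1$ or the cosine addition formula $T_{a_i+b_i}=2T_{a_i}T_{b_i}-T_{|a_i-b_i|}$. □

For example, $\boldsymbol k=(1,3,2)$ has the list $1,2,2\mid2,3,3$, which gives
$$
T_{(1,3,2)}=2\,T_{(1,2,0)}T_{(0,1,2)}-T_{(1,1,0)}T_{(0,0,2)}.
$$

**Proposition 3.3** *Let $K,n\in\mathbb N$ and $\delta\in(0,1)$, and put*
$$
L:=1+\lfloor\log_2(Kn)\rfloor,\qquad m:=7L+\lceil\log_2(1/\delta)\rceil .
$$
*There is an explicit ReLU DNN of depth $mL$ and size at most $2412\,mK(n+1)^K$ whose outputs $(\tilde T_{\boldsymbol k})_{\boldsymbol k\in\Lambda}$ satisfy $\|T_{\boldsymbol k}-\tilde T_{\boldsymbol k}\|_*\le\delta$.*

*Proof* **Step 1 (construction).** For $\boldsymbol k\in\Lambda_0$, let $U^0_{\boldsymbol k}:=T_{\boldsymbol k}$, which is the constant $1$ or an input coordinate. For $0\le\ell<L$ and every $\boldsymbol k\in\Lambda_{\ell+1}$, take the indices from Lemma 3.2 and set
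$$
U^{\ell+1}_{\boldsymbol k}:=2\,\big(U^\ell_{\boldsymbol a}\times_mU^\ell_{\boldsymbol b}\big)-\big(U^\ell_{\boldsymbol a'}\times_mU^\ell_{\boldsymbol b'}\big). \tag{3.2}
$$
Since $2^L>Kn$, we have $\Lambda_L=\Lambda$. Define $\tilde T_{\boldsymbol k}:=U^L_{\boldsymbol k}$.

**Step 2 (error).** Let $e_\ell:=\max_{\boldsymbol k\in\Lambda_\ell}\|U^\ell_{\boldsymbol k}-T_{\boldsymbol k}\|_*$. We show that $e_\ell\le2^{7\ell-m}$ for $0\le\ell\le L$, which gives $e_L\le\delta$.

We have $e_0=0$. Suppose that the bound holds for some $\ell<L$, so that $e_\ell\le1$. For $\boldsymbol i\in\Lambda_\ell$, (2.1) gives $\|T_{\boldsymbol i}\|_*=1$, and hence $\|U^\ell_{\boldsymbol i}\|_*\le2$. By Lemma 3.1 and (1.3), for all $\boldsymbol i,\boldsymbol j\in\Lambda_\ell$,
$$
\begin{aligned}
\|U^\ell_{\boldsymbol i}\times_mU^\ell_{\boldsymbol j}-T_{\boldsymbol i}T_{\boldsymbol j}\|_*
&\le16\cdot2^{-m}+\|U^\ell_{\boldsymbol i}(U^\ell_{\boldsymbol j}-T_{\boldsymbol j})\|_*+\|(U^\ell_{\boldsymbol i}-T_{\boldsymbol i})T_{\boldsymbol j}\|_*\\
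&\le16\cdot2^{-m}+6e_\ell .
\end{aligned}
$$
Subtracting (3.1) from (3.2), we conclude that
$$
e_{\ell+1}\le48\cdot2^{-m}+18e_\ell\le66\cdot2^{7\ell-m}\le2^{7(\ell+1)-m}.
$$

**Step 3 (depth and size).** All products in a round of (3.2) run in parallel and use only the preceding round. Round $\ell\ge1$ thus occupies $m$ hidden layers of $12|\Lambda_\ell|$ neurons each. Every $U^\ell_{\boldsymbol k}$ is a linear combination of twelve neurons in the last of these layers. We substitute these combinations into the first layer of the next round. The depth is then $mL$, and every hidden neuron has at most $24$ incoming weights and one bias.

An index in $\Lambda_\ell$ has $k_1\le2^\ell$, so $|\Lambda_\ell|\le2^{\ell+1}(n+1)^{K-1}$. Since $2^L\le2Kn$,
$$
\sum_{\ell=1}^L|\Lambda_\ell|\le2^{L+2}(n+1)^{K-1}\le8K(n+1)^K .
$$
The hidden layers therefore contribute at most $25\cdot12\cdot8\,mK(n+1)^K$ to the size. The output layer contributes at most $12(n+1)^K$. □

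### 3.3 Construction of the Approximating DNN

**Proposition 3.4** *Let $K\in\mathbb N$ and $\rho>1$. Let $f:Q\to\mathbb R$ extend holomorphically to $\mathcal E_\rho^K$, and let $\breve f:Q\to\mathbb R$ be a bounded approximation of $f$. Put*
$$
M:=\max_{\mathcal E_\rho^K}|f|,\qquad\eta:=\|f-\breve f\|_\infty .
$$
*For every $n\in\mathbb N$ there is an explicit ReLU DNN $\Phi_n^{\breve f}:\mathbb R^K\to\mathbb R$, determined by $K$, $n$, $\rho$ and the $(n+1)^K$ values of $\breve f$ on $\Gamma_n$, such that for every $\rho'\in(1,\rho)$*
$$
\begin{aligned}
\|f-\Phi_n^{\breve f}\|_\infty&\le C(M+\eta)\rho'^{-n}+\big(\tfrac2\pi\log(n+1)+1\big)^K\eta,\\
\|f-\Phi_n^{\breve f}\|_{W^{1,\infty}}&\le C(M+\eta)\rho'^{-n}+n^2\big(\tfrac2\pi\log(n+1)+1\big)^K\eta,
\end{aligned}
$$
*and*
$$
\begin{aligned}
\operatorname{depth}(\Phi_n^{\breve f})&\le c\,(n+\log K)(1+\log(Kn))\le cKn(1+\log(Kn)),\\
\operatorname{size}(\Phi_n^{\breve f})&\le cK(n+\log K)(n+1)^K\le cK^2(n+1)^{K+1}.
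\end{aligned}
$$
*Here $C$ depends only on $K,\rho,\rho'$, and $c\ge1$ depends only on $\rho$.*

With the rightmost depth and size bounds, this is [6, Proposition 3.5]. The rate in terms of network size, [6, (3.5)], follows as well. Indeed, $K^2\le2^{K+1}$ implies $\operatorname{size}(\Phi_n^{\breve f})\le(2c(n+1))^{K+1}$, so
$$
\rho'^{-n}\le\rho'\exp\Big(-\beta\operatorname{size}(\Phi_n^{\breve f})^{1/(K+1)}\Big),
$$
where $\beta:=\log(\rho')/(2c)$ is independent of $K$.

*Proof of Proposition 3.4* Write $I_n\breve f=\sum_{\boldsymbol k\in\Lambda}\breve f_{\boldsymbol k}T_{\boldsymbol k}$. The $\breve f_{\boldsymbol k}$ depend linearly on the samples. They are the Fourier cosine coefficients of $(I_n\breve f)(\cos\theta_1,\dots,\cos\theta_K)$, so by (2.2),
$$
|\breve f_{\boldsymbol k}|\le2^K\|I_n\breve f\|_\infty\le2^K(n+1)^K(M+\eta).
$$
Apply Proposition 3.3 with $\delta=\rho^{-n}$, and define
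$$
\Phi_n^{\breve f}:=\sum_{\boldsymbol k\in\Lambda}\breve f_{\boldsymbol k}\tilde T_{\boldsymbol k}.
$$
This sum is formed within the output layer, which increases neither depth nor size. We have $L\le1+\log_2(Kn)$ and $m\le8+7\log_2(Kn)+n\log_2\rho$. Thus $m$ is at most a $\rho$-dependent multiple of $n+\log K$. Together with $n+\log K\le Kn$, this proves the depth and size bounds.

For the error, Lemma 2.2, (2.2) and Proposition 3.3 give
$$
\begin{aligned}
\|f-\Phi_n^{\breve f}\|_*
&\le\|f-I_nf\|_*+\|I_n(f-\breve f)\|_*+\sum_{\boldsymbol k\in\Lambda}|\breve f_{\boldsymbol k}|\,\|T_{\boldsymbol k}-\tilde T_{\boldsymbol k}\|_*\\
&\le CMn^{-2}\rho'^{-n}+\lambda_n\eta+2^K(n+1)^{2K}(M+\eta)\rho^{-n}.
\end{aligned}
$$
The sequence $n^2(n+1)^{2K}(\rho'/\rho)^n$ is bounded. After enlarging $C=C(K,\rho,\rho')$, we obtain
$$
\|f-\Phi_n^{\breve f}\|_*\le C(M+\eta)n^{-2}\rho'^{-n}+\lambda_n\eta .
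$$
Both error estimates now follow from (1.2). □

**Remark 3.5** As in [6, Remark 3.7], the hidden layers do not depend on the data, and the output weights depend on them linearly. The recursions for $r_j$, $q_j$ and (3.2) also show that all hidden weights and biases are dyadic rationals in $[-2,2]$.

**Remark 3.6** For $K=1$, Proposition 3.3 with $\delta/n^2$ in place of $\delta$ emulates $T_0,\dots,T_n$ to $W^{1,\infty}$-accuracy $\delta$. The depth is $O(\log(2n)\log(2n/\delta))$ and the size is $O(n\log(2n/\delta))$. This recovers the result quoted as [6, Lemma 3.1], with the cubic logarithmic term in its depth bound reduced to a quadratic one.

## 4 Conclusions

The constructive approximation theorem of [6] follows from $1+\lfloor\log_2(Kn)\rfloor$ rounds of the single recursion (3.2). In the norm $\|\cdot\|_*$, the propagation of errors in values and derivatives is governed by the one inequality $e_{\ell+1}\le18e_\ell+48\cdot2^{-m}$. The sampling grid, convergence rate and noise amplification are those of [6], while one factor $Kn$ in each of the depth and size bounds is replaced by $n+\log K$.

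## References

1. B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga. Near-optimal learning of Banach-valued, high-dimensional functions via deep neural networks, 2022. arXiv:2211.12633.
2. J. Daws and C. Webster. Analysis of deep neural networks with quasi-optimal polynomial approximation rates, 2019. arXiv:1912.02302.
3. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
4. W. E and Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. *Sci. China Math.*, 61(10):1733–1740, 2018.
5. I. Gühring, G. Kutyniok, and P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms, 2019. arXiv:1902.07896.
6. L. Herrmann, J. A. A. Opschoor, and Ch. Schwab. Constructive deep ReLU neural network approximation. SAM Research Report 2021-04, ETH Zürich, revision of November 2021.
7. W. Huang and H. Zhang. Neural approximation by function composition: rigidity and doubly exponential convergence, 2026. arXiv:2609.25874.
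8. D. Huybrechs. On the algorithmic construction of deep ReLU networks, 2025. arXiv:2506.19104.
9. Y. Lai, D. Sun, and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width, 2026. arXiv:2607.10589.
10. H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8(1):164–177, 1996.
11. H. Montanelli, H. Yang, and Q. Du. Deep ReLU networks overcome the curse of dimensionality for bandlimited functions, 2019. arXiv:1903.00735.
12. J. A. A. Opschoor, P. C. Petersen, and Ch. Schwab. Deep ReLU networks and high-order finite element methods. *Anal. Appl.*, 18(5):715–770, 2020.
13. J. A. A. Opschoor and Ch. Schwab. Deep ReLU networks and high-order finite element methods II: Chebyšev emulation, 2023. arXiv:2310.07261.
14. J. A. A. Opschoor, Ch. Schwab, and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. *Constr. Approx.*, 55:537–582, 2022.
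15. Ch. Schwab and J. Zech. Deep learning in high dimension: neural network expression rates for generalized polynomial chaos expansions in UQ. *Anal. Appl.*, 17(1):19–55, 2019.
16. S. Tang, B. Li, and H. Yu. ChebNet: efficient and stable constructions of deep neural networks with rectified power units via Chebyshev approximation, 2019. arXiv:1911.05467.
17. L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, extended edition, 2019.
18. D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 94:103–114, 2017.
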